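# Which Clock-Free Golog Programs Can Be Verified and Controlled against MTL Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-level Golog program can be checked against the MTL constraints of a robot platform if it has finitely many states. We ask which other programs allow this. We fix an arbitrary clock-free high-level program over finitely many ground actions. The input is the platform: a finite-domain action theory with clocks, a maintenance program, and an MTL constraint on finite traces.

We show that verification is decidable if and only if it is decidable for regular constraints and, whenever the program is correct on a platform, so is some finite-state over-approximation of it. Thus, searching for a finite abstraction decides the problem for every program for which any algorithm does. We prove a corresponding characterization for control, assuming decidable sets of executions and controllers that observe and choose actions but not times.

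For visibly pushdown programs, verification is decidable exactly when the trace language is Noetherian. This condition is decidable and holds for some non-regular programs. For deterministic context-free programs without dead ends, control is decidable exactly when the trace language is regular.

## 1 Introduction

Hofmann and Schupp (2022) split a robot program into two parts. A high-level Golog program describes the task. A concurrent maintenance program operates the hardware, whose requirements are written in Metric Temporal Logic (MTL). Their decidability result needs both parts to have finitely many states, which excludes recursive procedures and unbounded domains.

Consider a robot that may be interrupted by a new request while working on an older one:

$$\mathbf{proc}\ \mathit{Job}:\ \mathit{request};\ \mathit{Job}^*;\ \mathit{serve}.$$

The program $\delta_1=\mathit{Job}^*$ serves every request. The program $\delta_2=(\mathit{Job}\mid\mathit{serve})^*$ may also serve without being asked. MTL model checking is undecidable for the class of all systems with one counter (Quaas 2015), but this does not tell us what happens for a particular program. As we will see, verification is undecidable for $\delta_1$ and decidable for $\delta_2$, while control is undecidable for both.

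The purpose of the split is that the high-level program is written independently of the hardware. In this paper, we therefore ask: *for which fixed high-level programs is there an algorithm that handles every platform?* For clock-free high-level programs over finitely many ground actions, we obtain:

1. an exact characterization of the programs with decidable verification, with no assumption on how the program is presented (Theorem 1);
2. a corresponding characterization for control by action-observing controllers, for programs with decidable sets of executions (Theorem 2);
3. a combinatorial condition that guarantees finite abstractions (Theorem 3), and decidable criteria for the verification of visibly pushdown programs and the control of deterministic context-free programs without dead ends (Theorems 4 and 5).

The central fact is that *one* platform on which the program is correct, but no finite-state over-approximation is, already makes verification undecidable. This fails for other kinds of specification. For instance, disjointness of $\{a^nb^n\mid n\ge0\}$ from a given Petri net language is decidable, although no regular language separates it from $\{a^mb^n\mid n>m\}$.

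Section 2 discusses earlier work, and Section 3 defines programs and platforms. Section 4 relates MTL to automata with insertion errors. The two problems are defined in Section 5 and solved in Section 6. All proofs follow the references.

## 2 Background and Related Work

Golog (Levesque et al. 1997) is an agent programming language whose actions are specified in a basic action theory (BAT). It includes recursive procedures, and ConGolog (De Giacomo, Lespérance, and Levesque 2000) adds concurrency. The decision procedures for Golog with MTL or clocks concern finite domains (Hofmann and Lakemeyer 2021; Hofmann and Schupp 2022; Hofmann, Schupp, and Lakemeyer 2026).

Ouaknine and Worrell (2007) decide MTL over finite words through one-clock alternating timed automata (ATAs). They also encode channel machines with insertion errors in MTL. Section 4 adapts both constructions. Bouyer, Bozzelli, and Chevalier (2006) decide MTL control of timed automata with fixed resources. Stronger kinds of controller lead to undecidability (Brihaye et al. 2016; Lasota et al. 2026).

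The closest work on unbounded storage is by Quaas (2015), who shows that MTL model checking is undecidable for timed one-counter nets. Bozzelli, Murano, and Peron (2018) study timed logics for pushdown systems. These results classify classes of systems, whereas we classify individual programs.

Disjoint languages of well-structured transition systems have regular separators (Czerwiński et al. 2018; Keskin and Meyer 2023). Theorem 3 is a topological variant of the argument of Czerwiński et al., and its hypothesis mirrors a pumping property of Geeraerts, Raskin, and Van Begin (2007). Searching for separators is a standard way to prove disjointness (see Gange et al. 2014). Our main point is the converse implication, from decidability to the existence of separators. Its proof borrows the technique of running a counter machine on a budget from lossy counter machines (Mayr 2003), and its overall shape resembles the Rice–Shapiro theorem.

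## 3 Programs and Platforms

Fix a finite set $A$ of high-level ground actions. We write $w|_Y$ for the projection of a word $w$ to the letters in $Y$.

**Definition 1 (High-Level Program).** A *high-level program* is a pair $\delta=(P,L)$ with $L\subseteq P\subseteq A^*$, where $P$ is nonempty and prefix-closed. The words in $P$ are its partial executions, and those in the *trace language* $L$ are its complete executions. It has *no dead ends* if $P$ is the set of prefixes of $L$.

The program may thus use recursion, concurrent iteration, or infinitely many private fluents. It has no clocks of its own, and maintenance actions do not affect its private state.

Platforms are written in the formalism of Hofmann and Schupp (2022). Program expressions are built from actions and tests with $;$, $\mid$, $\|$, and $^*$. A finite-domain BAT has finitely many ground fluents, actions, and clocks. Preconditions, effects, and clock resets depend on actions and fluents, but not on time. Each action has a guard, which is a conjunction of comparisons of clocks with natural numbers. We assume a unique initial state, and fluents $\mathit{last}_a$ that record the last action.

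A *timing* of an action sequence attaches non-decreasing, non-negative times to its actions. Its *fluent trace* lists the true fluents initially (at time $0$) and after each action. The timing satisfies an MTL formula if this trace does at position $0$. Until is strict: $\psi\,\mathbf U_I\,\psi'$ holds at $i$ if $\psi'$ holds at some $j>i$ with $t_j-t_i\in I$, and $\psi$ holds strictly between $i$ and $j$. The operators $\mathbf F_I$ and $\mathbf G_I$ are derived as usual.

**Definition 2 (Platform).** A *platform* $\Pi$ consists of

1. a finite-domain BAT over a set of actions $X\supseteq A$,
2. a maintenance program $\mu$, which is a program expression over $X\setminus A$,
3. an MTL formula $\phi$ over the fluents, describing undesired behavior, and
4. a set $X_E\subseteq X$ of environment actions.

Let $\mathit{any}$ be the program that executes arbitrary sequences over $A$. The languages $E_\Pi$ and $F_\Pi$ contain the words that have a timing which is a partial, respectively complete, execution of $\mathit{any}\,\|\,\mu$. The language $V_\Pi\subseteq F_\Pi$ contains the words that have a timing which is a complete execution and satisfies $\phi$. We put $U_\Pi=\{w|_A\mid w\in V_\Pi\}$.

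The executions of $\delta\,\|\,\mu$ are those of $\mathit{any}\,\|\,\mu$ whose projection to $A$ is allowed by $\delta$. Finite-domain high-level fluents can be copied into the platform's BAT, so that $\phi$ can mention them.

**Example 1.** A platform for $\delta_1$ may have a maintenance program that switches a camera on and off, a guard that makes booting take one time unit, and the constraint $\phi=\mathbf F(\mathit{last}_{\mathit{serve}}\wedge\neg\mathit{cam\_on})$.

**Proposition 1.**

1. $E_\Pi$ and $F_\Pi$ are effectively regular.
2. It is decidable whether $V_\Pi$ meets a given regular language.
3. Given regular $V\subseteq F\subseteq E\subseteq X^*$ with $E$ nonempty and prefix-closed, one can construct a clock-free platform with these three languages.

We call a platform given as in item 3 *regular* and denote it by $(E,F,V)$.

## 4 MTL and Insertion Automata

Write $u\preceq u'$ if $u$ is a scattered subword of $u'$. By Higman's lemma, this is a well-quasi-ordering. A relation on words is *rational* if a finite transducer defines it.

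**Definition 3 (Insertion Automaton).** An *insertion automaton* $S$ over $X$ has a finite set of states $Q$ containing $q_0$ and $q_f$, a finite storage alphabet $\Gamma$, and finitely many rules $(q,x,\rho,q')$. Here $x\in X\cup\{\varepsilon\}$, and $\rho\subseteq\Gamma^*\times\Gamma^*$ is rational. Such a rule allows the step

$$(q,u)\xrightarrow{x}(q',v)\quad\text{if }(u',v)\in\rho\text{ for some }u'\succeq u.$$

The language $\mathcal L(S)$ consists of the labels of runs from $(q_0,\varepsilon)$ to $(q_f,\varepsilon)$.

We compare configurations with the same state by $\preceq$. A smaller configuration can take every step of a larger one, and so accepts at least the same words.

**Lemma 1.** For every platform $\Pi$, the languages $V_\Pi$ and $U_\Pi$ are accepted by insertion automata.

For the converse, we hide the run of the automaton in the timing of a single idle action $\tau$. For control, it matters that the number of idle actions can be chosen without knowing the future.

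**Lemma 2.** Let $S$ be an insertion automaton over $X$, let $\tau\notin X$, and let $Y\supseteq X\cup\{\tau\}$ be a finite set of actions. One can compute fluents, with their axioms, and an MTL formula $\phi_S$ for which the following holds. There is a function $N:X^*\to\mathbb N$ such that, with

$$\mathrm{pad}(\varepsilon)=\tau^{N(\varepsilon)},\qquad \mathrm{pad}(hx)=\mathrm{pad}(h)\,x\,\tau^{N(hx)},$$

every $w\in Y^*$ satisfies:

- (a) if some timing of $w$ satisfies $\phi_S$, then $w|_X\in\mathcal L(S)$;
- (b) if $w|_{X\cup\{\tau\}}=\mathrm{pad}(h)$ with $h\in\mathcal L(S)$, then some timing of $w$ satisfies $\phi_S$.

For $S$ over $A$, let $\Pi_S$ be the platform with no clocks, trivial preconditions, maintenance program $\tau^*$, constraint $\phi_S$, and only environment actions. Lemma 2 gives $U_{\Pi_S}=\mathcal L(S)$. Hence the languages $U_\Pi$ are exactly the languages of insertion automata over $A$.

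## 5 The Verification and Control Problems

Given $\delta=(P,L)$ and $\Pi$, we call a word $w\in X^*$

- *executable* if $w\in E_\Pi$ and $w|_A\in P$,
- *final* if $w\in F_\Pi$ and $w|_A\in L$, and
- *bad* if $w\in V_\Pi$ and $w|_A\in L$.

**Definition 4 (Verification Problem).** The program $\delta$ is *correct* on $\Pi$ if no word is bad, that is, if $L\cap U_\Pi=\emptyset$. The problem $\mathrm{VER}(\delta)$ asks whether $\delta$ is correct on a given platform.

**Definition 5 (Control Problem).** A *controller* is a nonempty, prefix-closed set $T$ of executable words such that

- (C1) if $w\in T$, $e\in X_E$, and $we$ is executable, then $we\in T$;
- (C2) every word without a proper extension in $T$ is final, if it belongs to $T$;
- (C3) no word in $T$ is bad.

The problem $\mathrm{CTRL}(\delta)$ asks whether a given platform admits a controller.

This is control at the level of symbolic traces, where Hofmann and Schupp solve their game. Guards and resets are determined by the action sequence, so a symbolic trace carries no further information. The controller sees and selects actions, and it must cope with every timing.

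## 6 Approach

We proceed in three steps. First, we modify an insertion automaton so that its language becomes regular if a given machine halts, and is unchanged otherwise. Second, we derive the two characterizations. Third, we make them explicit for recursive programs.

### 6.1 Collapsing an Insertion Automaton

All two-counter machines start with both counters at zero.

**Lemma 3.** From an insertion automaton $S$ and a two-counter machine $M$, one can compute an insertion automaton $S_M$ such that

1. if $M$ does not halt, then $\mathcal L(S_M)=\mathcal L(S)$;
2. if $M$ halts, then $\mathcal L(S_M)$ is regular and contains $\mathcal L(S)$.

Intuitively, $S_M$ may use a periodic part of its storage as working space for $M$. If the simulation halts, it may delete one period. A faulty simulation needs an insertion, which cancels this gain. A true halting computation, on the other hand, lets $S_M$ shrink any storage content to bounded length.

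### 6.2 Decidability

**Definition 6 (Abstractable Language).** A language $K\subseteq A^*$ is *abstractable* if, for every platform $\Pi$ with $K\cap U_\Pi=\emptyset$, there is a regular $R\supseteq K$ with $R\cap U_\Pi=\emptyset$.

A regular expression for $R$ is itself a program expression. So a trace language is abstractable if, wherever the program is correct, some procedure-free program with at least the same traces is also correct.

**Lemma 4.** If $K$ is not abstractable, then it is $\Pi^0_1$-hard to decide whether $K\cap\mathcal L(S)=\emptyset$ for a given insertion automaton $S$.

**Theorem 1.** Let $\delta=(P,L)$ be any high-level program. Then $\mathrm{VER}(\delta)$ is decidable if and only if

1. it is decidable whether $L$ meets a given regular language, and
2. $L$ is abstractable.

If condition 2 fails, then $\mathrm{VER}(\delta)$ is $\Pi^0_1$-hard, even for clock-free platforms with maintenance program $\tau^*$.

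Condition 1 holds for all context-free languages and all Petri net languages. For these programs, verification is decidable if $L$ is abstractable and $\Pi^0_1$-complete otherwise.

For control, enlarging the program would also give the controller new options. We therefore approximate the constraint instead.

**Theorem 2.** Let $\delta=(P,L)$, where $P$ and $L$ are decidable. Then $\mathrm{CTRL}(\delta)$ is decidable if and only if

1. it is decidable on regular platforms, and
2. whenever $\Pi$ admits a controller, so does some regular platform $(E_\Pi,F_\Pi,R)$ with $R\supseteq V_\Pi$ and the same environment actions.

If condition 2 fails, then $\mathrm{CTRL}(\delta)$ is $\Pi^0_1$-hard.

### 6.3 Recursive Programs

We now give a sufficient condition for abstractability and an obstruction to it.

**Definition 7 (Noetherian Language).** A language $K$ is *Noetherian* if, for every infinite sequence of pairs $(u_i,v_i)$ with $u_iv_i\in K$, there are $i<j$ with $u_iv_j\in K$.

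**Theorem 3.** Every Noetherian language is abstractable.

**Lemma 5.** Suppose there are words $u,x,v,y,w$ such that $ux^mvy^nw\in K$ holds for pairs $(m,n)$ with arbitrarily large $n$, but never when $n\ge m+2$. Then $K$ is not abstractable.

**Example 2.** Abbreviate the two actions of the introduction by $r$ and $s$.

The program $\delta_1$ has the trace $r^ms^n$ exactly when $m=n$. By Lemma 5 and Theorem 1, $\mathrm{VER}(\delta_1)$ is undecidable.

For $\delta_2$, the completions of a word depend only on its number of open requests, and a smaller number allows more completions. Every infinite sequence of such numbers has $n_i\le n_j$ for some $i<j$. So the trace language is Noetherian. It is also context-free, and thus $\mathrm{VER}(\delta_2)$ is decidable.

The language $K=\{r^ms^n\mid m\ne n\}$ is Noetherian as well, although its residuals contain an infinite antichain. To see this, pass to a subsequence in which all $u_iv_j$ lie in $r^*s^*$. If $u_1v_2$, $u_1v_3$, and $u_2v_3$ all had equally many $r$ and $s$, then so would $u_2v_2\in K$.

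In a *visibly pushdown* language (Alur and Madhusudan 2004), each action is a call, a return, or internal, and this determines the stack operation. Returns on the empty stack are allowed, and acceptance is by final state. All languages in Example 2 are of this kind.

**Theorem 4.** Let $\delta=(P,L)$, where $L$ is visibly pushdown. Then $\mathrm{VER}(\delta)$ is decidable if and only if $L$ is Noetherian. Whether this holds is decidable from a visibly pushdown automaton for $L$.

For control of deterministic recursive programs, the finite-state case turns out to be the limit.

**Theorem 5.** Let $\delta=(P,L)$ have no dead ends, and let $L$ be deterministic context-free. Then $\mathrm{CTRL}(\delta)$ is decidable if and only if $L$ is regular.

This criterion is decidable too (Stearns 1967). In particular, $\delta_2$ has decidable verification and undecidable control.

## 7 Conclusion

We have characterized the clock-free high-level programs for which an algorithm can check every MTL platform. For such programs, finite abstraction is always enough to prove correctness. It reaches some non-regular recursive programs, whereas control is undecidable for every non-regular deterministic context-free program without dead ends.

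The lower bounds use punctual intervals and simultaneous actions, both of which the formalism allows. We leave open whether the equivalence in Theorem 4 extends to all deterministic context-free languages, and what happens when the high-level program has clocks of its own.

## References

Abdulla, P. A., and Nylén, A. 2001. Timed Petri nets and BQOs. *ICATPN*.

Alur, R., and Dill, D. L. 1994. A theory of timed automata. *Theor. Comput. Sci.* 126.

Alur, R., and Madhusudan, P. 2004. Visibly pushdown languages. *STOC*.

Bergsträßer, P.; Ganardi, M.; Lin, A. W.; and Zetzsche, G. 2022. Ramsey quantifiers over automatic structures: Complexity and applications to verification. *LICS*. arXiv:2205.09015.

Bouyer, P.; Bozzelli, L.; and Chevalier, F. 2006. Controller synthesis for MTL specifications. *CONCUR*.

Bozzelli, L.; Murano, A.; and Peron, A. 2018. Timed context-free temporal logics. arXiv:1808.04271.

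Brihaye, T.; Estiévenart, M.; Geeraerts, G.; Ho, H.-M.; Monmege, B.; and Sznajder, N. 2016. Real-time synthesis is hard! *FORMATS*.

Czerwiński, W.; Lasota, S.; Meyer, R.; Muskalla, S.; Narayan Kumar, K.; and Saivasan, P. 2018. Regular separability of well-structured transition systems. *CONCUR*.

De Giacomo, G.; Lespérance, Y.; and Levesque, H. J. 2000. ConGolog, a concurrent programming language based on the situation calculus. *Artif. Intell.* 121.

Gange, G.; Navas, J. A.; Schachte, P.; Søndergaard, H.; and Stuckey, P. J. 2014. A complete refinement procedure for regular separability of context-free languages. arXiv:1411.5131.

Geeraerts, G.; Raskin, J.-F.; and Van Begin, L. 2007. Well-structured languages. *Acta Inform.* 44.

Goubault-Larrecq, J. 2013. *Non-Hausdorff Topology and Domain Theory*. Cambridge University Press.

Hofmann, T., and Lakemeyer, G. 2021. Controller synthesis for Golog programs over finite domains with metric temporal constraints. arXiv:2102.09837.

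Hofmann, T., and Schupp, S. 2022. Controlling Golog programs against MTL constraints. arXiv:2204.03596.

Hofmann, T.; Schupp, S.; and Lakemeyer, G. 2026. Decidable reasoning about time in finite-domain situation calculus theories. *TIME*.

Jančar, P., and Šíma, J. 2021. Simplest non-regular deterministic context-free language. *MFCS*. arXiv:2102.10416.

Keskin, E., and Meyer, R. 2023. Separability and non-determinizability of WSTS. *CONCUR*.

Lasota, S.; Lehaut, M.; Parreaux, J.; and Piórkowski, R. 2026. One-clock synthesis problems. arXiv:2601.04902.

Levesque, H. J.; Reiter, R.; Lespérance, Y.; Lin, F.; and Scherl, R. B. 1997. GOLOG: A logic programming language for dynamic domains. *J. Log. Program.* 31.

Mayr, R. 2003. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297.

Ouaknine, J., and Worrell, J. 2007. On the decidability and complexity of Metric Temporal Logic over finite words. *Log. Methods Comput. Sci.* 3(1).

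Quaas, K. 2015. Verification for timed automata extended with unbounded discrete data structures. *Log. Methods Comput. Sci.* 11(3).

Stearns, R. E. 1967. A regularity test for pushdown machines. *Inf. Control* 11.

## Proofs

### Proof of Proposition 1

The program $\mathit{any}\,\|\,\mu$ has finitely many reachable subprograms and fluent valuations, so it defines a timed automaton. Item 1 holds because the untimed language of a timed automaton is effectively regular (Alur and Dill 1994). For item 2, take the product with a finite automaton. It is decidable whether a timed automaton accepts a finite word satisfying an MTL formula (Ouaknine and Worrell 2007).

For item 3, let fluents store the states of deterministic automata for $E$, $F$, and $V$. An action is possible if it keeps the word in $E$. The maintenance program iterates the choice among the actions in $X\setminus A$ and then tests membership in $F$. The formula says that, at the last position, the automaton for $V$ accepts. ∎

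### Proof of Lemma 1

It suffices to treat $V_\Pi$, since relabeling the actions outside $A$ by $\varepsilon$ gives $U_\Pi$.

**Removing the clocks.** Consider an action $a$, a comparison on a clock $c$ in its guard, and a maximal interval $J$ on which that comparison fails. Put

$$\chi=\neg\bigl(\neg\mathit{reset}(c)\ \mathbf U_J\ \mathit{last}_a\bigr).$$

The formula $\chi\wedge\mathbf G(\mathit{reset}(c)\to\chi)$ says that $a$ never occurs with $c\in J$. Conjoin all these formulas to $\phi$ and drop the guards. Then $\mathit{any}\,\|\,\mu$ becomes a finite automaton $\mathcal N$ whose states determine the fluents.

Let $\mathcal A$ be a one-clock ATA for the new formula (Ouaknine and Worrell 2007). A configuration of $\mathcal A$ is a finite set of pairs $(l,v)$ of a location and a clock value. On reading a letter, each pair selects a disjunct of its transition formula, in disjunctive normal form, whose clock constraints hold at $v$. The pair is replaced by the locations of that disjunct, each with value $v$ or, if reset, $0$. A configuration is accepting if all its locations are. Consequently, a subset of a configuration accepts every timed word that the configuration accepts.

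**Codes.** Let $k$ be the largest constant of $\mathcal A$. We subtract $1$ from a clock value whenever it reaches $k+2$, which affects no comparison. The *type* of $(l,v)$ is $(l,\lfloor v\rfloor)$. Let $\Gamma$ consist of the nonempty sets of types.

The *code* of a configuration is $(Z,\lambda_1\cdots\lambda_n)$. Here $Z$ contains the types of the pairs with integer value, and $\lambda_i\in\Gamma$ contains the types of the pairs with the $i$-th smallest nonzero fractional part. Every pair of a set of types and a word over $\Gamma$ is a code.

**Rules.** The insertion automaton keeps $Z$ and a state of $\mathcal N$ in its finite control, and it stores $\lambda_1\cdots\lambda_n$. It has the following rules.

- *Delay.* There are $\varepsilon$-rules $(Z,u)\mapsto(\emptyset,Zu)$ for $Z\neq\emptyset$, and $(\emptyset,u\lambda)\mapsto(\lambda^+,u)$. Here $\lambda^+$ increments all integer parts, capped at $k+1$. Iterating these rules yields exactly the codes of the time successors.
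- *Action.* On input $x$, the automaton takes an $x$-transition of $\mathcal N$ and lets $\mathcal A$ read the new fluents. It selects a disjunct for each type in $Z$ and in each $\lambda_i$. The code determines which clock constraints hold. Locations that are not reset stay in their set, empty letters are deleted, and reset locations join $Z$ with integer part $0$. For fixed source and target control states, a finite transducer does this in one pass.
- *Start.* From $q_0$, $\varepsilon$-rules with relation $\{(\varepsilon,\varepsilon)\}$ lead to the initial state of $\mathcal N$ and the codes reached by reading the initial fluents at time $0$.
- *End.* If the state of $\mathcal N$ is final and all locations in the code are accepting, an $\varepsilon$-rule erases the storage and enters $q_f$.

**Correctness.** The rules produce exactly the codes of successors. By induction, runs without insertions from the code of a configuration $G$ therefore accept exactly the untimed words accepted jointly by $\mathcal N$, from its current state, and $\mathcal A$, from $G$. From $q_0$, they accept $V_\Pi$.

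If $u\preceq u'$ and $(Z,u')$ codes $G'$, then $(Z,u)$ codes a subset of $G'$. So every word accepted without insertions from $(Z,u')$ is also accepted without insertions from $(Z,u)$. We can thus eliminate the insertions of an accepting run one at a time, starting with the last. ∎

### Proof of Lemma 2

**A channel automaton.** We first build a finite automaton $\mathcal C$ with one FIFO channel. A transition consumes an input letter, writes a message ($m!$), reads a message ($m?$), or does nothing. A read is either *genuine*, removing $m$ from the front, or *spurious*, leaving the channel unchanged. Accepting runs lead from the initial to the final state, and start and end with an empty channel.

The automaton $\mathcal C$ first writes a new symbol $\#$ and enters $q_0$. To simulate a rule $(q,x,\rho,q')$, it consumes $x$ and runs a transducer for $\rho$, reading from and writing to the channel. It then performs $\#?$ and $\#!$ and enters $q'$. From $q_f$, it may perform $\#?$ and enter its final state.

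A run of $S$ gives a run of $\mathcal C$ in which the inserted letters are read spuriously. Conversely, an accepting run of $\mathcal C$ reads and writes $\#$ equally often and ends with an empty channel. So all its reads of $\#$ are genuine. Each simulated rule therefore turns a content $u\#$ into $v\#$, where $(u',v)\in\rho$ for some $u'\succeq u$. Thus $\mathcal C$ accepts $\mathcal L(S)$.

**Bounding the segments.** The automaton $\mathcal C$ is monotone: a transition sequence from $c$ to $c'$ also leads from any $c_0\preceq c$ to some $c_0'\preceq c'$. Reads of missing messages simply become spurious.

Let $B_h$ be the set of minimal configurations reachable on input $h$. It is finite by Higman's lemma. For $c'\in B_{hx}$, take a run to $c'$ and split it just before the transition that consumes the last $x$. By monotonicity, the second part can be replayed from some element of $B_h$. By minimality, it still ends in $c'$.

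Fix one such segment for every $c'\in B_{hx}$, and let $\ell(hx)$ bound their lengths. Likewise, fix runs from the initial configuration to the elements of $B_\varepsilon$, and let $\ell(\varepsilon)$ bound their lengths.

If $h=x_1\cdots x_n$ is accepted, then the accepting configuration lies in $B_h$. Following the fixed segments backwards gives an accepting run $\sigma_0\sigma_1\cdots\sigma_n$ with $|\sigma_i|\le\ell(x_1\cdots x_i)$. The segment $\sigma_0$ consumes no input. For $i\geq1$, the segment $\sigma_i$ consumes $x_i$ in its first transition and nothing afterwards.

Let $\theta_0,\dots,\theta_{d-1}$ be the transitions of $\mathcal C$, and put $N(h)=d\,\ell(h)+1$.

**The formula.** Let the fluent $\mathit{cnt}_i$ say that the number of $\tau$ actions so far is $i$ modulo $d$. A position *carries* $\theta_i$ if it satisfies

$$\mathit{last}_\tau\wedge\mathit{cnt}_i\wedge(\bot\ \mathbf U_{(0,\infty)}\ \top).$$

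The last conjunct says that a next position exists and is strictly later. So carrying positions have strictly increasing times. The formula $\phi_S$ states:

1. The carried transitions form a path from the initial to the final state of $\mathcal C$.
2. Among the positions that carry a transition or result from an action in $X$, actions $x\in X$ and transitions consuming $x$ occur only in adjacent pairs, with the action first.
3. Every carried $m!$ is followed, exactly one time unit later, by a carried $m?$.

Conditions 1 and 2 constrain only the first, last, and consecutive elements of definable subsequences, so untimed until expresses them. Condition 3 uses $\mathbf G$ and $\mathbf F_{[1,1]}$.

**Property (a).** Declare the reads supplied by condition 3 genuine, and all others spurious. The matching of writes to reads is injective and preserves order, and every write is matched. So the path is an accepting run. By condition 2, its input is $w|_X$.

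**Property (b).** Take the run $\sigma_0\cdots\sigma_n$ above. In the $i$-th block of $\tau$ actions of $\mathrm{pad}(h)$, select positions whose counter values spell $\sigma_i$. The first $d\,\ell(x_1\cdots x_i)$ actions of the block suffice, so each selected position has a successor in $w$.

Assign strictly increasing times to the selected positions, maintaining that every message in the channel is less than one time unit old. A genuine read gets the time of its write plus one. Any other transition gets a sufficiently small positive delay. Both choices preserve the invariant.

Every unselected action gets the time of the next selected position. Actions after the last selected position share one later time. Now exactly the selected positions carry transitions, and $\phi_S$ holds. ∎

### Proof of Lemma 3

**Construction.** For each nonempty $D\subseteq\Gamma$, let $z_D$ be a word listing each letter of $D$ once. Add storage letters $\langle,\rangle,c_0,c_1,c_2$, and write

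$$[n_0,n_1,n_2]=\langle\, c_0^{n_0}c_1^{n_1}c_2^{n_2}\,\rangle .$$

Add a state $(q,D,p)$ for every $q\in Q$, every such $D$, and every state $p$ of $M$. Keep the rules of $S$, and add the following $\varepsilon$-rules, in which $u_1,u_2$ range over $\Gamma^*$.

- *Idle.* From $q$ to $q$, apply the identity on $\Gamma^*$.
- *Enter.* From $q$ to $(q,D,p_{\mathrm{start}})$, apply $u_1z_D^nu_2\mapsto u_1[n,0,0]u_2$ for any $n$.
- *Simulate.* For each transition of $M$ from $p$ to $p'$, go from $(q,D,p)$ to $(q,D,p')$ and update $u_1[n_0,n_1,n_2]u_2$. An increment of counter $i\in\{1,2\}$ moves one unit from $n_0$ to $n_i$. A decrement moves one unit back. A zero test requires $n_i=0$ and changes nothing.
- *Exit.* From $(q,D,p_{\mathrm{halt}})$ to $q$, apply $u_1[n_0,n_1,n_2]u_2\mapsto u_1z_D^{\,n_0+n_1+n_2-1}u_2$, provided the exponent is non-negative.

All these relations are rational. Clearly $\mathcal L(S)\subseteq\mathcal L(S_M)$. Whenever a run is in a state of $Q$, its storage lies in $\Gamma^*$.

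**Suppose $M$ does not halt.** Consider an excursion from $(q,u)$ through the new states back to $(q,v)$. It begins by producing $u_1[n,0,0]u_2$, where $u\preceq u_1z_D^nu_2$.

Every later rule of the excursion applies only to words of this bracketed form. Each bracket occurs once, so an insertion can only enlarge the five components $u_1,n_0,n_1,n_2,u_2$ separately. The simulation rules preserve $u_1$, $u_2$, and $n_0+n_1+n_2$.

If no insertion increased a counter, the excursion would be a halting computation of $M$. So the sum used by the exit rule is at least $n+1$, and

$$v\succeq u_1z_D^nu_2\succeq u.$$

Idle steps also only enlarge the storage. As smaller configurations can take the steps of larger ones, all excursions and idle steps can be deleted from an accepting run. Hence $\mathcal L(S_M)=\mathcal L(S)$.

**Suppose $M$ halts**, and let $k\geq1$ bound the sum of its counters. Then an excursion without insertions leads from $(q,u_1z_D^{n+1}u_2)$ to $(q,u_1z_D^nu_2)$ for every $n\ge k$.

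Put $m=k|\Gamma|+1$. Call a nonempty word *rich* if it is a concatenation of $m$ pieces, each containing every letter of the word. A word with at most $r\geq 1$ distinct letters and length at least $m^r$ has a rich factor. Indeed, cut it into $m$ pieces of length at least $m^{r-1}$. Either every piece contains all letters of the word, or some piece has fewer letters and induction applies.

So every $u\in\Gamma^*$ of length at least $m^{|\Gamma|}$ can be written as $u_1yu_2$ with $y$ rich. Let $D$ be the set of letters of $y$. Every word over $D$ of length at most $m$ embeds in $y$. Therefore

$$z_D^k\preceq y\preceq z_D^{|y|}\qquad\text{and}\qquad |z_D^k|<m\le|y|.$$

At any state $q\in Q$, we obtain a cycle of $\varepsilon$-steps

$$u_1yu_2\ \to\ u_1z_D^{|y|}u_2\ \to^*\ u_1z_D^ku_2\ \to\ u_1yu_2,$$

whose first and last steps are idle steps with insertions. This cycle visits a word shorter than $u$.

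It follows that $Q\times\Gamma^*$ has finitely many classes under mutual $\varepsilon$-reachability. Take these classes as the states of a finite automaton. For $x\in X\cup\{\varepsilon\}$, draw an $x$-edge between two classes if a run labeled $x$ leads from a member of the first to a member of the second. With the classes of $(q_0,\varepsilon)$ and $(q_f,\varepsilon)$ as initial and final state, this automaton accepts $\mathcal L(S_M)$. ∎

### Proof of Lemma 4

By Lemma 1, there is a fixed $S$ such that $\mathcal L(S)$ is disjoint from $K$ but meets every regular superset of $K$.

If $M$ does not halt, then $\mathcal L(S_M)=\mathcal L(S)$ is disjoint from $K$. If $M$ halts, then the complement of $\mathcal L(S_M)$ is regular and disjoint from $\mathcal L(S)$. It therefore cannot contain $K$. Thus $K\cap\mathcal L(S_M)=\emptyset$ if and only if $M$ does not halt. ∎

### Proof of Theorem 1

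If $L$ is not abstractable, hardness follows from Lemma 4 and $U_{\Pi_S}=\mathcal L(S)$. If $\mathrm{VER}(\delta)$ is decidable, the regular platforms $(A^*,A^*,R)$ give condition 1. So both conditions are necessary.

Conversely, assume both conditions. By condition 1, $L$ is decidable. Given $\Pi$, run two searches in parallel:

- search for a word in $L\cap U_\Pi$;
- search for a regular $R$ with $L\subseteq R$ and $R\cap U_\Pi=\emptyset$.

Each candidate can be checked using condition 1 and Proposition 1. The first search succeeds exactly when $\delta$ is incorrect. By condition 2, the second succeeds exactly when $\delta$ is correct. ∎

### Proof of Theorem 2

**Sufficiency.** It is decidable whether a word is executable, final, or bad. Let $W$ be the least set of executable words that contains an executable $w$ whenever

- $w$ is bad, or
- $we\in W$ for some $e\in X_E$, or
- $w$ is not final and all its executable one-letter extensions are in $W$.

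Derivations of membership are finite, so $W$ is recursively enumerable. By induction, no controller meets $W$. If $\varepsilon\notin W$, then the executable words with no prefix in $W$ form a controller. Hence the non-existence of a controller is semi-decidable.

To semi-decide existence, enumerate the regular $R$ with $V_\Pi\subseteq R\subseteq F_\Pi$ and solve $(E_\Pi,F_\Pi,R)$ using condition 1. A controller for this platform is a controller for $\Pi$. By condition 2, the search succeeds whenever $\Pi$ admits one.

**Necessity.** Condition 1 is clearly necessary. Suppose that a platform $\Pi$ violates condition 2. Write $E,F,V$ for its languages, and let $S$ accept $V$.

Take new environment actions $\tau$ and $\mathit{go}$. An *expansion* of $h=x_1\cdots x_n$ is a word in

$$\tau^*\,\mathit{go}\ x_1\,\tau^*\,\mathit{go}\cdots x_n\,\tau^*\,\mathit{go}.$$

Given $M$, construct a clock-free platform $\Pi'$ as follows. The language $E_{\Pi'}$ consists of the prefixes of expansions of words in $E$. The language $F_{\Pi'}$ consists of the expansions of words in $F$. The constraint is $\phi_{S_M}$, and the actions in $X$ keep their owners.

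Put $V_M=\mathcal L(S_M)\cap F$. We claim that $\Pi'$ admits a controller if and only if $\Pi$ does when $V$ is replaced by $V_M$.

Given a controller $T$ for the latter, let $T'$ consist of all prefixes of expansions of words in $T$. It is closed under executable $\tau$ and $\mathit{go}$ actions, and it inherits (C1) for $X_E$. Its maximal words are expansions of maximal words of $T$, so they are final. By Lemma 2(a), a bad word in $T'$ would project to a bad word in $T$.

Conversely, let $T'$ be a controller for $\Pi'$. Let $\hat h$ be the expansion of $h$ that yields $\mathrm{pad}(h)$ when $\mathit{go}$ is erased. Put $T=\{h\mid\hat h\in T'\}$. Since $\tau$ and $\mathit{go}$ belong to the environment, we have $\varepsilon\in T$, and $hx\in T$ holds exactly when $\hat h\,x\in T'$. Moreover, $\hat h$ is executable, or final, exactly when $h$ is, and only actions in $X$ can follow it. So $T$ is prefix-closed and satisfies (C1) and (C2). By Lemma 2(b), a bad $h\in T$ would give a bad $\hat h\in T'$. This proves the claim.

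If $M$ does not halt, then $V_M=V$, and a controller exists. If $M$ halts, then $V_M$ is a regular superset of $V$, and no controller exists by the choice of $\Pi$. ∎

### Proof of Theorem 3

Let $K$ be Noetherian and disjoint from $U=U_\Pi$.

The language $U$ is Noetherian too. Given words $u_iv_i\in U$, take accepting runs of an insertion automaton for $U$, and let $c_i$ be a configuration of the $i$-th run after $u_i$. Higman's lemma gives $i<j$ with $c_i\preceq c_j$. Then $v_j$ is accepted from $c_i$, so $u_iv_j\in U$.

Give $A^*$ the topology generated by the residuals $u^{-1}K$ and $u^{-1}U$, where $u^{-1}K=\{v\mid uv\in K\}$. Then $K$ and $U$ are open, and each map $v\mapsto av$ is continuous.

We show that every subspace $Y$ is compact. Otherwise, Alexander's subbase lemma gives a cover of $Y$ by residuals with no finite subcover. Choose inductively $v_j\in Y$ outside $O_1\cup\dots\cup O_{j-1}$, and a member $O_j$ of the cover that contains $v_j$. Infinitely many $O_j$ are residuals of the same language, which contradicts Definition 7 for that language.

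The space is therefore Noetherian. Such a space is a finite union of irreducible closed sets $Z_1,\dots,Z_n$ (see Goubault-Larrecq 2013). Here a nonempty set is irreducible if any two open sets that meet it have a common point in it.

The continuous image $aZ_i$ is irreducible. It is covered by finitely many closed sets, so it lies in one of them, say $Z_{\theta(a,i)}$. Choose $\iota(\varepsilon)$ with $\varepsilon\in Z_{\iota(\varepsilon)}$, and put $\iota(aw)=\theta(a,\iota(w))$. Then $w\in Z_{\iota(w)}$ for all $w$, and a finite automaton computes $\iota$ from right to left. Hence

$$R=\{w\mid Z_{\iota(w)}\cap K\ne\emptyset\}$$

is regular and contains $K$. It is disjoint from $U$, because no irreducible set meets both of the disjoint open sets $K$ and $U$. ∎

### Proof of Lemma 5

The language $U=\{ux^mvy^nw\mid n\ge m+2\}$ is disjoint from $K$. An insertion automaton accepts it by storing $m+2$ letters and then removing one letter for each $y$. Insertions account for any surplus of $y$. So $U=U_\Pi$ for some platform $\Pi$.

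Let $R\supseteq K$ be regular. Choose $ux^mvy^nw\in K$ with $n$ larger than the number of states of an automaton for $R$. Pumping a nonempty block of copies of $y$ gives a word in $R\cap U$. ∎

### Proof of Theorem 4

If $L$ is Noetherian, Theorems 1 and 3 give decidability. For the remaining claims, fix a complete deterministic visibly pushdown automaton for $L$. One can be computed from any visibly pushdown automaton for $L$ (Alur and Madhusudan 2004).

**Blocks.** A *push block* is a call followed by a well-matched word. A *pop block* is a well-matched word followed by a return. Any words $u$ and $v$ factor as

$$u=t\,f_g\cdots f_1,\qquad v=e_1\cdots e_{g'}\,t',$$

with push blocks $f_k$ and pop blocks $e_k$, where $t$ has no unmatched call and $t'$ has no unmatched return. In $uv$, the block $e_k$ pops the symbol pushed by $f_k$, or finds the stack empty if $k>g$.

Each of the four kinds of factor acts on states and at most one stack symbol, and so has finitely many possible effects. The usual saturation of well-matched summaries computes one representative for each effect. Replacing factors by representatives does not change whether $uv\in L$. We may therefore treat the factors as letters of a finite alphabet.

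**Deciding the condition.** A finite automaton can read $f_1\cdots f_g\,t$ and $e_1\cdots e_{g'}\,t'$ synchronously and decide whether $uv\in L$. It maintains the state map of $f_k\cdots f_1e_1\cdots e_k$. Once one word is exhausted, it composes this map with the remaining factors of the other.

The language $L$ fails to be Noetherian exactly when there are pairs $(u_i,v_i)$ with

$$u_iv_i\in L\quad\text{and}\quad u_iv_j\notin L\qquad\text{for all }i<j. \tag{1}$$

Such pairs are distinct, so (1) asks for an infinite directed clique in a synchronous regular relation. The existence of such a clique is decidable (Bergsträßer et al. 2022, Theorem 2.2).

**Undecidability.** Assume (1), with all factors being representatives. We use a comb argument in the style of Bergsträßer et al.

The $u_i$ are pairwise distinct, and so are the $v_i$. By König's lemma, we can pass to a subsequence along which their block sequences converge to infinite sequences $f_1f_2\cdots$ and $e_1e_2\cdots$. Thinning out further gives $k_1<k_2<\cdots$ such that

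$$u_i=u_i'\,f_{k_i}\cdots f_1,\qquad v_i=e_1\cdots e_{k_i}\,v_i',$$

and the stack height after $u_i$ is at most $k_{i+1}$. Put

$$b_i=f_{k_i}\cdots f_1e_1\cdots e_{k_i},\qquad y_{ij}=e_{k_i+1}\cdots e_{k_j}.$$

Write $[z]$ for the state map of a word $z$ started on the empty stack. By Ramsey's theorem, we may assume that $[b_i]$, $[v_i']$, and $[y_{ij}]$ do not depend on $i<j$. Pop blocks leave an empty stack empty, so $y_{13}=y_{12}y_{23}$ shows that $[y_{12}]$ is idempotent.

Let $x=f_{k_2}\cdots f_{k_1+1}$ and $y=y_{12}$. For well-matched $b$, the word $xby$ is well-matched, and $[xby]$ depends only on $[b]$. Since $xb_1y=b_2$, we get $[x^mb_1y^m]=[b_1]$ for all $m$. Hence

$$u_1'\,x^m\,b_1\,y^{m+r}\,v_1'\in L\iff u_1'\,b_1\,y^r\,v_1'\in L .$$

For $r=0$, the word on the right is $u_1v_1\in L$. Now let $r\ge2$. The stack is empty after $u_1'b_1y=u_1e_1\cdots e_{k_2}$. Moreover, $[y^{r-1}]=[y_{23}]$ and $[v_1']=[v_3']$. So the word on the right ends in the same state as $u_1v_3\notin L$.

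By Lemma 5, $L$ is not abstractable. By Theorem 1, $\mathrm{VER}(\delta)$ is undecidable. ∎

### Proof of Theorem 5

**Regular $L$.** In this case $P$ is regular, so regular platforms give finite safety games. We verify condition 2 of Theorem 2 with the pruning argument of Bouyer, Bozzelli, and Chevalier (2006) and Hofmann and Schupp (2022).

Let $T$ be a controller for $\Pi$. Let $C_h$ be the set of configurations reachable on $h$ in an insertion automaton for $V_\Pi$. The subword order is a better-quasi-ordering. So every infinite sequence of such sets contains an earlier set $C_h$ and a later set $C_{h'}$ such that each element of $C_{h'}$ lies above an element of $C_h$ (see Abdulla and Nylén 2001). This implies $h'^{-1}V_\Pi\subseteq h^{-1}V_\Pi$.

Cut each branch of $T$ at the first node $h'$ that has a proper ancestor $h$ with this inclusion and with the same executable and final continuations. Redirect the edge into $h'$ to $h$. The executable and final words form regular languages, so every infinite branch is cut. By König's lemma, the resulting graph is finite.

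Its paths spell a regular set $T'$. By induction, a word $w$ leading to node $h$ has the same executable and final continuations as $h$, and $w^{-1}V_\Pi\subseteq h^{-1}V_\Pi$. So $T'$ is a controller. Let $R$ be $F_\Pi$ without the final words of $T'$. Then $R$ is regular, $R\supseteq V_\Pi$, and $T'$ is a controller for $(E_\Pi,F_\Pi,R)$.

**Non-regular $L$.** We use Lemma 5 of Jančar and Šíma (2021, arXiv version) and the remark following it. For every non-regular deterministic context-free $L$, there are words $u,x,v,y,w$ and a language $K\in\{L,A^*\setminus L\}$ such that

$$\{(m,n)\mid ux^mvy^nw\in K\}$$

is either $\{(m,n)\mid n=m\}$ or $\{(m,n)\mid n<m\}$. By our Lemmas 4 and 5, it is undecidable whether $K\cap\mathcal L(S)=\emptyset$. We reduce this question to $\mathrm{CTRL}(\delta)$.

*Case $K=L$.* In $\Pi_S$, all actions belong to the environment, and $\tau$ is always executable. The only candidate for a controller is the set of all executable words. It is a controller exactly when $L\cap\mathcal L(S)=\emptyset$.

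*Case $K=A^*\setminus L$.* Add a copy $a'$ of each $a\in A$, and actions $\tau$, $\mathit{end}$, $\mathit{ok}$, and $\mathit{no}$. Only $\mathit{ok}$ and $\mathit{no}$ belong to the controller. A clock-free platform enforces the following finite-state protocol.

1. The environment announces a word by playing copies and then $\mathit{end}$. It may play any number of $\tau$ actions before each copy and before $\mathit{end}$.
2. Until $\mathit{no}$ has been played, each copy and $\mathit{end}$ must be answered immediately by $\mathit{ok}$ or $\mathit{no}$.
3. After $a'\,\mathit{ok}$, the only possible action is $a$, and then the announcement resumes. After $\mathit{end}\ \mathit{ok}$, the platform is final and no action is possible.
4. After $\mathit{no}$, any remaining announcement proceeds without answers or actions from $A$. Once both $\mathit{no}$ and $\mathit{end}$ have occurred, the platform stays final and allows exactly the actions in $A\cup\{\tau\}$.

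The platform is final in no other situation. Its constraint is $\phi_{S'}\wedge\mathbf F\,\mathit{last}_{\mathit{no}}$, where $S'$ is $S$ over the copies. We show that a controller exists if and only if $\mathcal L(S)\subseteq L$.

Suppose $\mathcal L(S)\subseteq L$. The controller answers a copy with $\mathit{ok}$ if the announced prefix lies in $P$. It answers $\mathit{end}$ with $\mathit{ok}$ if the announced word lies in $L$. Otherwise it answers $\mathit{no}$. This never blocks at a non-final word. After $\mathit{no}$, the completed announcement lies outside $L$, and hence outside $\mathcal L(S)$. By Lemma 2(a), no bad word occurs.

Conversely, suppose $h\in\mathcal L(S)\setminus L$, and let $T$ be a controller. Let the environment announce $h$ with the padding of Lemma 2. By (C2), $T$ allows an answer whenever one is due. If it only ever allows $\mathit{ok}$, the play blocks at a non-final word: either some required action $a$ is not executable, or the play ends with $\mathit{end}\ \mathit{ok}$ although $h\notin L$. So $T$ allows $\mathit{no}$ at some point.

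From there, the environment finishes its announcement. The high-level actions executed so far form a word in $P$. As $\delta$ has no dead ends, the environment can extend them to a word in $L$, using no further $\tau$. The resulting word lies in $T$ by (C1) and is bad by Lemma 2(b), a contradiction. ∎
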